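# Merging Local Rules of Neural Networks Can Require Exponential Size: Weighted Ordered Diagrams and Deterministic Decomposable Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**—A network can be explained one sample at a time, by a conjunctive rule that forces its answer. The LORE method of Chorowski and Zurada merges such rules into a decision diagram and may label the uncovered inputs freely. This article shows that this freedom does not prevent exponential growth. For infinitely many $n$ we give two constructions of networks with $n$ binary features, one hidden layer, and polynomially many neurons and local rules.

In the first, every weighted ordered diagram that equals exactly 1 on the rules of one class and 0 on the rules of the other has width $2^{n^{\Omega(1)}}$. This holds for every feature order, for weights from any field, and for any values outside the rules. In the second, which depends on a fixed $\varepsilon>0$, the rules cover an entire data distribution. Yet no deterministic decomposable circuit (d-DNNF) of size $2^{n^{1/2-\varepsilon}}$ has fidelity above $1/2+\varepsilon$ on that distribution. The exponent $1/2$ is optimal.

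Neither bound can be seen at a single cut of the features, because every cut admits a completion of quasi-polynomial rank.

**Index Terms**—Rule extraction, partial rules, decision diagrams, weighted automata, tensor completion, lower bounds.

## I. INTRODUCTION

Rule extraction replaces a neural network by a description that can be inspected and reasoned about [2]. Exact extraction is NP-hard, so Chorowski and Zurada [1] proposed to describe the network only near its training samples. Their method, LORE, derives one conjunctive rule from each sample. It merges the rules into an ordered decision diagram [3] with the outcomes true, false and unknown, and then relabels the unknown inputs to simplify the diagram.

They observe that the merged diagram can be exponentially large, and they call for better generalization and pruning algorithms. Behind this lies a basic question. *Do polynomially many local rules always have a small completion in a tractable format?*

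There are reasons to expect a positive answer. Rules of opposite classes come from one network, so each such pair contradicts on some feature. The inputs outside the rules, usually almost all inputs, can be labeled at will. Stronger formats are also available. Deterministic decomposable circuits (d-DNNFs) [4] drop the fixed feature order. Weighted ordered diagrams, also known as tensor trains or read-once oblivious algebraic branching programs, keep the order but allow subtraction. Both support exact computation of marginals.

Most earlier lower bounds concern one prescribed total function. Jukna et al. [6] use blocking sets in projective planes against read-once branching programs. Bova et al. [7] separate decomposable circuits from deterministic ones. Arenas et al. [8] show that negating a d-DNNF can take exponential size, and obtain a quasi-polynomial bound when the input circuit is structured. Van Bremen and Pote [9] separate DNFs superpolynomially from deterministic decomposable circuits with negation gates.

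The closest work is by Göös, Kiefer and Yuan [10]. They show that separating two $N$-state nondeterministic automata by an unambiguous one can take $N^{\Omega(\log N)}$ states, even for complementary languages, and they ask whether other techniques give more. Two-party communication complexity cannot, because of a protocol of Aho, Ullman and Yannakakis [11]. The same obstacle applies to local rules.

We pass this obstacle and answer the question negatively for both formats.

- Theorem 1 gives an exponential bound for weighted ordered diagrams that obey the rules exactly, over every field.
- Theorem 2 gives a bound of $2^{n^{1/2-\varepsilon}}$ for d-DNNFs, even if they need only reach fidelity above $1/2+\varepsilon$ on a particular distribution. It therefore also applies after pruning.
- Theorem 3 shows that decision trees match the exponent $1/2$.

These are worst-case results. The networks are constructed rather than trained, and the polynomials that bound their size have large degree.

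Both proofs examine the diagram at several scales, and they use some known ideas. Halving a rank at a zero submatrix goes back to Lovász and Saks [13]. Our condition on set families is a bounded form of spreadness [14], and exposing a random set in rounds is the sprinkling method of percolation theory. The proof of Theorem 2 uses hypercontractivity [15] and a known simulation of circuits by branching programs [16], [17]. Its use of a disjunction on disjoint features follows [10]. Related in spirit are memory bounds for detecting planted structures [18] and the generators of Forbes and Kelley [19]. The independence needed in [19] grows with the logarithm of the width, whereas ours is constant.

## II. DETAILED DESCRIPTION OF THE PROBLEM

### A. Rules and completions

Inputs are vectors $x\in\{-1,1\}^n$. A *rule* is a vector $\rho\in\{-1,0,1\}^n$ together with a class, $\mathcal T$ or $\mathcal F$. Its nonzero entries are its *literals*, and $x$ *satisfies* the rule if it matches all of them. Two rules *conflict* at a feature if they give it opposite nonzero values.

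**Definition 1.** A rule set is *consistent* if every $\mathcal T$-rule conflicts with every $\mathcal F$-rule. A *completion* over a field $\mathbb F$ is a function $g:\{-1,1\}^n\to\mathbb F$ that equals 1 on every input satisfying a $\mathcal T$-rule and 0 on every input satisfying an $\mathcal F$-rule.

The *data distribution* of a rule set picks a class, then a rule of that class, then an input satisfying that rule, each uniformly.

### B. Diagram formats

**Definition 2.** A *weighted ordered diagram* of width $w$ computes
$$g(x)=u^{\mathsf T}M_1(x_{i_1})\cdots M_n(x_{i_n})\,v,$$
where $i_1,\dots,i_n$ is an order of the features, $u,v\in\mathbb F^w$, and the $M_j(\pm1)$ are $w\times w$ matrices.

This covers ordinary, unambiguous and parity ordered diagrams.

For a set $A$ of features, a *slice* of $g$ on $A$ is obtained by fixing all other features. Let $\operatorname{rk}_A(g)$ be the dimension of the span of these slices. It is the rank of $g$ written as a matrix with rows indexed by $x_A$, so $A$ and its complement have equal rank. In a diagram of width $w$, every prefix of the order has rank at most $w$ (compare [5]).

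For disjoint $A$ and $B$, the slices on $A\cup B$ lie in the tensor product of the two spans. Hence $\operatorname{rk}_{A\cup B}\le\operatorname{rk}_A\operatorname{rk}_B$. In particular, if all prefixes have rank at most $w$, then

$$\text{a union of } j \text{ intervals has rank at most } w^{2j}. \tag{1}$$

**Definition 3.** A *d-DNNF* is a circuit of AND and OR gates over literals and constants. The inputs of each AND gate use disjoint features, and the inputs of each OR gate are mutually exclusive.

Decision trees, ordered and free decision diagrams, and sentential decision diagrams all translate into d-DNNFs with linear overhead.

### C. From rule sets to networks

LORE derives a rule from a sample by dropping features one at a time. It bounds each hidden neuron separately over the dropped features. A feature stays dropped if the resulting bounds on the output have the same sign.

Call a sample *isolated for* a rule $R$ if it satisfies $R$ and violates at least three literals of every other rule.

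**Lemma 1.** *Every consistent set of $m$ rules is obeyed by a network with one hidden layer of $2m$ threshold neurons that has the following property. At a sample isolated for $R$, the features of $R$ form the unique minimal set that forces the network's answer, and LORE derives exactly $R$.*

*Proof:* Let $c_R=1$ for class $\mathcal T$ and $c_R=-1$ for class $\mathcal F$. Let $d_R(x)$ be the number of violated literals of $R$, which is an affine function of $x$. Classify by the sign of
$$f(x)=\sum_R c_R\Big((m+1)\,[d_R(x)\le\tfrac12]-[d_R(x)\le\tfrac32]\Big).$$

Suppose the literals of $R$ are fixed. Then the first neuron of $R$ is on, and the first neurons of all opposite rules are off. The second neurons contribute at most $m$ in absolute value. So the separate bounds certify $c_Rf\ge1$.

At an isolated sample, flipping a feature of $R$ gives $f=-c_R$. Thus every feature of $R$ must be kept, and every other feature is dropped. ∎

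All margins in this proof are at least 1, so sufficiently steep sigmoids work as well.

### D. The hard rule sets

Call a random $\rho\in\{-1,0,1\}^n$ *$(t,p)$-random* if any $t$ of its entries are independent and $\Pr[\rho_i=1]=\Pr[\rho_i=-1]\le p/2$ for all $i$.

Throughout the paper $s\ge2$ is a constant integer, $K$ is a sufficiently large power of two, and
$$n=K^{2s},\qquad p=K^{1-s}. \tag{2}$$

**Lemma 2.** *Fix $s$, $t$ and a power of two $k$, and split the features into $k$ equal blocks. There are disjoint families $U_0,U_1\subseteq\{-1,0,1\}^n$ of $n^t$ vectors each with these properties.*

1. *A uniform member of either family is $(t,p)$-random.*
2. *For distinct $\rho,\rho'\in U_0\cup U_1$, every block has at least three features with $(\rho_i,\rho'_i)=(1,-1)$ and at least three with $(\rho_i,\rho_i')=(1,0)$.*

*Proof:* Identify the features with the field $\mathrm{GF}(n)$. For each feature $i$, independently choose a random map $\chi_i:\mathrm{GF}(n)\to\{-1,0,1\}$ that takes each of the values $1$ and $-1$ exactly $pn/2$ times. A polynomial $u$ gives the vector $(\chi_i(u(i)))_i$. Use the polynomials of degree below $t$ for $U_0$, and the monic polynomials of degree $t$ for $U_1$. Interpolation gives the first property.

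Two distinct such polynomials differ at all but at most $t$ points. At each point where they differ, each of the two required patterns has probability at least $p^2/4$, independently over the points. The expected count in a block is therefore at least $K^2/(8k)$. By the Chernoff bound, the count is below three with probability $e^{-\Omega(K^2)}$. There are only $K^{O(1)}$ counts, so some choice of the maps works. ∎

## III. RESULTS

### A. Lower bounds

**Theorem 1.** *For infinitely many $n$ there are a network with one hidden layer of polynomial size and a training set of polynomial size with the following property. Over every field and in every feature order, each weighted ordered diagram that completes the local rules has width at least $2^{n^{1/12000}}$.*

We have not optimized the exponent.

**Corollary 1.** *Over every field:*

1. *Every binary tree tensor network that completes these rules has bond dimension $2^{n^{\Omega(1)}}$.*
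2. *For infinitely many $N$ there are two disjoint finite languages with $N$-state nondeterministic automata such that every weighted automaton equal to 1 on the first and 0 on the second has $2^{N^{\Omega(1)}}$ states.*

*Proof:* In a tree network the bond dimension bounds the rank of the leaf set of each subtree. Order the leaves by visiting the larger child first. Every prefix is then a union of at most $1+\log_2n$ subtrees. The proof of Theorem 1 uses only prefix ranks, so the first claim follows.

For the second claim, let each automaton guess a rule of its class and check it. ∎

**Theorem 2.** *Fix $0<\varepsilon<1/2$. For infinitely many $n$ there are a consistent set of $m=n^{O_\varepsilon(1)}$ rules and a network with one hidden layer of $2m$ neurons such that:*

1. *With probability $1-o(1)$, the local rules at $m^2$ independent samples from the data distribution are exactly the given rules.*
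2. *Every d-DNNF of size at most $2^{n^{1/2-\varepsilon}}$ agrees with the network on at most $1/2+\varepsilon$ of that distribution.*

Theorem 2 does not extend to weighted diagrams. The sum of the indicators of the $\mathcal T$-rules has width at most $m$ and is correct on all isolated samples.

### B. Upper bounds

The following argument adapts that of Ehrenfeucht and Haussler [12].

**Theorem 3.** *Every consistent set of $m$ rules on $n$ binary features is completed by a decision tree with at most $(n+1)^{4\sqrt n\ln m+1}$ leaves.*

*Proof:* At each node, discard the contradicted rules and erase the satisfied literals. If one class has no rule left, output the other class. Otherwise every opposite pair still conflicts at an unread feature.

If some rule has at most $\sqrt n$ literals, one of them conflicts with at least a $1/\sqrt n$ fraction of the opposite rules. If all rules are longer, one of the $2n$ literals occurs in at least a $1/(2\sqrt n)$ fraction of the $\mathcal T$-rules. In both cases we can test a feature for which one answer removes at least a $1/(2\sqrt n)$ fraction of one class.

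The product of the two class sizes starts at most at $m^2$, so a path takes such answers at most $4\sqrt n\ln m+1$ times. The path has length at most $n$ and is determined by the positions of these answers. ∎

The next statement is the obstacle mentioned in the introduction. It is the protocol of [11], applied to a partial function.

**Proposition 1.** *For every consistent set of $m$ rules and every feature set $A$, some Boolean completion has $\operatorname{rk}_A(g)\le2^{O(\log^2m)}$.*

*Proof:* One player holds $x_A$ and the other holds the rest. They keep a list of $\mathcal F$-rules, initially all of them. A player may name a $\mathcal T$-rule that matches that player's part of $x$ and conflicts there with at least half of the list. Those conflicting rules are then struck out. The answer is $\mathcal T$ if the list becomes empty, and $\mathcal F$ if the list is nonempty and nobody can move.

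A satisfied $\mathcal F$-rule is never struck out, and a satisfied $\mathcal T$-rule always offers a move. So the protocol computes a completion. It uses $O(\log^2m)$ bits, which bounds the logarithm of the rank. ∎

Theorem 1 thus exhibits a partially specified tensor in which every single unfolding can be completed with quasi-polynom8al rank, while every single completion has an unfolding of exponential rank.

## IV. WEIGHTED ORDERED DIAGRAMS

In this section $s=6000$ and $t=6100$, so $K=n^{1/12000}$. The main step is the following.

**Proposition 2.** *Let $\mathcal H$ be a family of at most $n^t$ feature sets, and suppose that a uniform member $H$ satisfies $\Pr[c\subseteq H]\le p^{|c|}$ whenever $|c|\le t$. Let $g$ be nonzero on at least half of all inputs, and let all prefixes of some order have rank at most $2^K$. Then $g(x)\ne0$ for some $x$ that equals $-1$ on a member of $\mathcal H$.*

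*Proof of Theorem 1:* Let $\mathcal H$ consist of the supports of the vectors in $U_0$ from Lemma 2, with $k=1$. For each $H\in\mathcal H$, take the $\mathcal T$-rule "$x=1$ on $H$" and the $\mathcal F$-rule "$x=-1$ on $H$".

Distinct members satisfy $|H\cap H'|\ge3$ and $|H'\setminus H|\ge3$. So the rules are consistent. Moreover, the input that equals 1 exactly on $H$ is isolated for the $\mathcal T$-rule of $H$, and its negation is isolated for the $\mathcal F$-rule. Lemma 1 supplies the network.

Suppose a completion $g$ has width below $2^K$. Both $g(x)$ and $1-g(-x)$ have prefix ranks at most $2^K$, and both vanish on all $\mathcal F$-rules. No value equals both 0 and 1, so one of these functions is nonzero on at least half of the inputs. This contradicts Proposition 2. ∎

We now prove Proposition 2. We first restrict the inputs so that few small sets of features can force $g$ to vanish. We then show that a typical $H$ is harmless within one long interval, and finally join the intervals.

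### A. Cells, windows and filters

Cut the order into $K^{s+2}$ consecutive *cells* of length $K^{s-2}$. For $0\le a\le12$, cut it also into $K^{12-a}$ equal intervals, called *$a$-windows*. A 0-window has $K^{s-10}$ cells, and the 12-window contains all features.

Call $H\in\mathcal H$ *regular* if it has fewer than $t$ elements in each cell. A union bound gives
$$\Pr[H\text{ is not regular}]\le K^{s+2}(K^{s-2}p)^t=K^{-98}. \tag{3}$$

A *piece* is the intersection of a regular $H$ with a window. A feature set is *light* if it has at most $K^7$ elements in each cell. Put $N=K^6$ and $I=N^{12}=K^{72}$.

We will choose input sets $A_0\supseteq A_1\supseteq\dots\supseteq A_I$, each a Cartesian product over the cells. A *witness* for a pair $(i,S)$ is an $x\in A_i$ with $x=-1$ on $S$ and $g(x)\ne0$. The pair is *alive* if it has a witness. A set $c$ *kills* $(i,S)$ if $(i,S\cup c)$ is not alive.

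**Lemma 3.** *The sets $A_i$ can be chosen so that the following hold.*

(a) *The pair $(I,\emptyset)$ is alive.*

(b) *Let $(i,S)$ be alive and $S$ light. In each cell $C$, some $Z\subseteq C\setminus S$ with $|Z|\le K^8$ meets every $c\subseteq C$ with $|c|\le t$ that kills $(i,S)$.*

(c) *Let $(i+1,S)$ be alive, where $S$ is a union of at most $12N$ pieces. Then some $Z$ with $|Z|\le73K^{5300}$ meets every $c$ with $|c|\le73$ that kills $(i,S)$.*

*Proof:* Give each feature $v$ an independent uniform time $\tau_v\in\{1,\dots,4I\}$. Let $X_v=-1$ exactly when $\tau_v\le2I$, so that $X$ is a uniform input. For $0\le i\le I$ let $Y_i=\{v:\tau_v\le i\}$.

Given $Y_0,\dots,Y_i$, the input $X$ has a product distribution $\mu_i$. Under $\mu_i$ every feature is $-1$ with probability at least $1/3$.

Let $P_C$ be the span of the slices of $g$ on a cell $C$. By (1), $\dim P_C\le2^{2K}$. Put $\alpha=(n+1)^{-2K^7}$.

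We build the factor $A_{i,C}$ of $A_i$ from $Y_0,\dots,Y_i$ alone. Start with the assignments in $A_{i-1,C}$ that equal $-1$ on $Y_i\cap C$, or with all assignments if $i=0$. As long as there are $\varphi\in P_C$ and a light $S\subseteq C$ for which the set
$$\{u\in A_{i,C}:\ u=-1\text{ on }S,\ \varphi(u)\ne0\} \tag{4}$$
is nonempty and has $\mu_i$-measure below $\alpha$, delete that set.

Each deletion lowers the dimension of $P_C$ restricted to the remaining assignments that equal $-1$ on $S$. Hence there are at most $(n+1)^{K^7}2^{2K}$ deletions for each cell and each $i$. Summing their measures gives $\Pr[X\notin A_I]=o(1)$. So (a) holds with probability at least $1/2-o(1)$.

Property (b) always holds. Take a witness for $(i,S)$, and let $\varphi$ be the slice on $C$ through it. The set (4) for $\varphi$ and $S\cap C$ is nonempty, so it has measure at least $\alpha$. Each of its members extends to a witness. Thus, if $c\subseteq C$ kills $(i,S)$, every member has a $+1$ in $c\setminus S$.

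Take a maximal pairwise disjoint collection of such sets $c\setminus S$ with $|c|\le t$. If it has $r$ members, then $\alpha\le(1-3^{-t})^r$. Its union has at most $t\,3^t\ln(1/\alpha)\le K^8$ elements and serves as $Z$.

For (c), fix $i<I$ and $S$, and condition on $Y_0,\dots,Y_i$. Suppose that $K^{5300}$ disjoint sets of size at most 73 kill $(i,S)$. Each lies in $Y_{i+1}$ with probability at least $(4I)^{-73}$, independently. If one of them does, then $(i+1,S)$ is not alive. The chance that none does is at most
$$\exp\big(-K^{5300}(4I)^{-73}\big)\le\exp(-K^{43}).$$

There are at most $\exp(K^7)$ choices of $(i,S)$. So, with probability $1-o(1)$, whenever $(i+1,S)$ is alive a maximal disjoint collection of such killing sets has fewer than $K^{5300}$ members. Its union serves as $Z$. ∎

Fix such sets $A_i$ from now on.

### B. A single window

**Lemma 4.** *Let $(i,S)$ be alive, let $S$ have at most $K^7/2$ elements in each cell, and let $W$ be a 0-window. Some $Z\subseteq W\setminus S$ with $|Z|\le K^{s-2}$ meets every regular $H$ for which $H\cap W$ kills $(i,S)$.*

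*Proof:* Halve $W$ repeatedly until single cells are reached. Start with $S'=S$. Suppose there are a regular $H$ and an interval of this hierarchy, with halves $L$ and $R$, such that $H\cap(L\cup R)$ kills $(i,S')$ but neither $H\cap L$ nor $H\cap R$ does.

Write $g$ as a matrix across the cut between $L$ and $R$, keeping only the inputs in $A_i$ that equal $-1$ on $S'$. Adding $H\cap L$ to $S'$ selects a subset of the rows, and adding $H\cap R$ selects a subset of the columns. With these rows and columns placed first, the matrix has the form
$$\begin{pmatrix}0&B\\ C&D\end{pmatrix},\qquad B\ne0,\quad C\ne0.$$
Its rank is at least $\operatorname{rank}B+\operatorname{rank}C$. So one of the two additions keeps the pair alive and at least halves the rank. Make that addition, and repeat while possible.

Ranks never increase, so each interval is used at most $K$ times. A cell lies in at most $\log_2n$ of the intervals, and therefore gains at most $tK\log_2n$ elements. The final $S'$ is light, and $(i,S')$ is alive.

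If $H$ is regular and $H\cap W$ kills $(i,S)$, then it also kills $(i,S')$. Descending the hierarchy, we find a cell $C$ for which $H\cap C$ kills $(i,S')$. Let $Z$ be the union of the sets given by Lemma 3(b) for $(i,S')$ over the $K^{s-10}$ cells of $W$. ∎

A random $H$ meets this $Z$ with probability at most $p|Z|\le1/K$. Repeating the lemma gives a much smaller bound.

**Lemma 5.** *Let $(i+1,S)$ be alive, let $S$ be a union of at most $12N$ pieces, and let $W$ be a 0-window. Then*
$$\Pr[H\text{ is regular and }H\cap W\text{ kills }(i,S)]\le2K^{-73}.$$

*Proof:* Take $Z$ from Lemma 3(c). The chance that $H$ meets $Z$ is at most $p|Z|\le K^{-73}$.

For every $c\subseteq W\setminus Z$ with $|c|<73$, the pair $(i,S\cup c)$ is alive. Apply Lemma 4 to it and call the resulting set $Z_c$. This set is disjoint from $c$.

Suppose that $H$ is regular and avoids $Z$, and that $H\cap W$ kills $(i,S)$. Then $H$ meets $Z_c$ for every $c\subseteq H\cap W$ with $|c|<73$. So $H$ contains distinct features $v_1,\dots,v_{73}$ with $v_j\in Z_{\{v_1,\dots,v_{j-1}\}}$. There are at most $K^{73(s-2)}$ such sequences, and each lies in $H$ with probability at most $p^{73}$. The total is at most $K^{-73}$. ∎

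### C. Joining windows

**Lemma 6.** *Let $W$ be an $a$-window with $a\ge1$, and suppose that each of $H_1\cap W,\dots,H_N\cap W$ kills $(i,S)$. Choose $W_1,\dots,W_N$ independently and uniformly among the $K$ windows of level $a-1$ inside $W$. Then $\big(i,\,S\cup\bigcup_j(H_j\cap W_j)\big)$ is alive with probability below $1/2$.*

*Proof:* For $0\le k\le\log_2K$, split $W$ into consecutive groups of $2^k$ subwindows. In experiment $k$, each index $j$ is independently *active* with probability $4^{-k}$. Each active $j$ receives a uniform group, and the part of $H_j$ in that group is added to $S$. Let $\pi_k$ be the probability that the result is alive. We must bound $\pi_0$.

Put $r=2^{K^2}$. We claim that
$$\pi_{k+1}\ge\pi_k^2/(2r^2). \tag{5}$$

In experiment $k$, condition on the active indices and on the group of size $2^{k+1}$ that contains each chosen group. What remains is a uniform vector $b$ of choices "left half" or "right half". Let $G$ be the set of vectors $b$ that give an alive pair, and let $\gamma$ be its measure. Fix a witness $x^b$ for each $b\in G$.

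Let $A$ be the union of all left halves. By (1), $\operatorname{rk}_A(g)\le r$. Let $x^{b,b'}$ agree with $x^b$ on $A$ and with $x^{b'}$ elsewhere.

Take $r+1$ independent uniform elements of $G$. The matrix of values $g(x^{b,b'})$ on them has nonzero diagonal and rank at most $r$, so some off-diagonal entry is nonzero. By a union bound, two independent elements of $G$ satisfy $g(x^{b,b'})\ne0$ with probability at least $1/(r(r+1))\ge1/(2r^2)$.

The input $x^{b,b'}$ lies in $A_i$ and equals $-1$ on $S$. If $b_j$ is "left" and $b'_j$ is "right", it also equals $-1$ on the part of $H_j$ in the whole larger group. For independent uniform $b$ and $b'$, this happens with probability $1/4$, independently for each active $j$. These indices therefore form a run of experiment $k+1$, which is alive with conditional probability at least $\gamma^2/(2r^2)$. Averaging and convexity give (5).

If $\pi_0\ge1/2$, then (5) yields $\pi_{\log_2K}\ge(4r^2)^{-K}=2^{-2K^3-2K}$. But in the last experiment any active index kills the pair, so $\pi_{\log_2K}\le(1-K^{-2})^N\le e^{-K^4}$. This is a contradiction. ∎

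*Proof of Proposition 2:* Put $\eta_a=2K^{-73}(2N)^a$. We prove the following statement by induction on $a\le12$.

> If $i\ge0$, the pair $(i+N^a,S)$ is alive, $S$ is a union of at most $(12-a)N$ pieces, and $W$ is an $a$-window, then $H$ is regular and $H\cap W$ kills $(i,S)$ with probability at most $\eta_a$.

The case $a=0$ is Lemma 5. For $a\ge1$, suppose the family $\mathcal B$ of these regular killing sets has measure above $\eta_a$. Draw $H_1,\dots,H_N$ independently from $\mathcal B$, and draw $W_1,\dots,W_N$ as in Lemma 6.

Add the pieces $H_j\cap W_j$ to $S$ one at a time, lowering the first coordinate of the pair by $N^{a-1}$ each time. At most $(13-a)N$ pieces are ever present, so the induction hypothesis applies at each step. If the pair is alive before a step, it fails to be alive afterwards with probability at most $\eta_{a-1}/\Pr[\mathcal B]<1/(2N)$.

The final pair, whose first coordinate is $i$, is therefore alive with probability above $1/2$. The same holds for some fixed $H_1,\dots,H_N$, contrary to Lemma 6.

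Now take $a=12$, $i=0$ and $S=\emptyset$, which Lemma 3(a) permits. By (3), a random $H$ kills $(0,\emptyset)$ with probability at most $2^{13}/K+K^{-98}<1$. So some $(0,H)$ has a witness. ∎

## V. DETERMINISTIC DECOMPOSABLE CIRCUITS

For a real function $f$, write $f(\rho)$ for its average over the inputs satisfying $\rho$. This is the multilinear extension
$$f(\rho)=\sum_S\hat f(S)\prod_{i\in S}\rho_i ,$$
and $f(0)$ is the mean over all inputs.

### A. Towers

**Definition 4.** A *tower* on $K^h$ features has nodes at levels $0,\dots,h$. A node $v$ at level $a$ has a *scope* of $K^a$ features and a $\{0,1\}$-valued function $f_v$ of them. For $a\ge1$ it also has a set of *products*, and
$$f_v=\sum_{(v_1,\dots,v_K)}f_{v_1}\cdots f_{v_K}.$$
The sum runs over the products of $v$. Each product is a tuple of nodes at level $a-1$ whose scopes partition the scope of $v$. The tower computes the function of its root, which is at level $h$.

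Only nodes are counted, and products of different nodes are regarded as distinct. An input with $f_v(x)=1$ has a unique *derivation*, the tree of products below $v$ that are true at $x$. For a set $Z$ of products, $f_v^Z$ denotes the function obtained by omitting the products of $Z$ at all levels.

The next two lemmas are proved in the appendices.

**Lemma 7.** *A satisfiable d-DNNF of size $S$ on $n=K^h$ features is computed by a tower with $(Sn)^{O(\log n)}$ nodes.*

**Lemma 8.** *For all integers $h\ge1$ and $C\ge0$ there are $C'$ and $t$ such that the following holds for large $K$. Let a tower with at most $w$ nodes compute $g$, where $w\ge K^2$ and $p\ln w\le K^{-7}$. Let $\rho$ be $(t,p)$-random. Let $Y=Y(\rho)$ be a set of products that contains each fixed product with probability at most $K^{-C'}$.*

*Then there is a set $Z=Z(\rho)\supseteq Y$ that contains each fixed product with probability at most $K^{-C}$ and satisfies*
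$$\mathbb E\,\big|g^Z(\rho)-g(0)\big|\le1/K .$$

### B. Two inequalities

A random rule cannot noticeably lower the acceptance probability of a small tower. If two rules on disjoint features raise it, their effects add up.

**Lemma 9.** *For every $h$ there is $t$ such that the following holds for large $K$. Let $w\ge K^2$ and $p\ln w\le K^{-7}$, and let a tower with at most $w/3$ nodes compute $g$. If $\rho$ and $\sigma$ are independent, $(t,p)$-random, and supported on two fixed disjoint feature sets, then*
$$\mathbb E\,g(\rho)\ge g(0)-1/K, \tag{6}$$
$$\mathbb E\,g(\rho+\sigma)\ge\mathbb E\,g(\rho)+\mathbb E\,g(\sigma)-g(0)-3/K. \tag{7}$$

*Proof:* Inequality (6) follows from Lemma 8, because $g\ge g^Z$.

Let $C_0'$ be the constant of Lemma 8 for $C=0$. Apply that lemma with $C=C_0'$ and $Y=\emptyset$. This gives $Z=Z(\rho)$ with
$$\mathbb E\,g^Z(\rho)\le g(0)+1/K. \tag{8}$$

Fixing the features of $\sigma$ gives a tower with the same nodes and products. Apply Lemma 8 to it with $C=0$ and $Y=Z$. Omitting more products only lowers the function, so averaging over $\sigma$ gives
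$$\mathbb E\,g^Z(\rho+\sigma)\ge\mathbb E\,g(\sigma)-1/K. \tag{9}$$

Now fix $\rho$. The function $g-g^Z$ has a tower with at most $w$ nodes, namely nodes for $f_v$, $f_v^Z$ and $f_v-f_v^Z$. Indeed, a product in $Z$ contributes $\prod_kf_{v_k}$ to $f_v-f_v^Z$, and any other product contributes
$$\sum_j\Big(\prod_{k<j}f_{v_k}^Z\Big)\big(f_{v_j}-f_{v_j}^Z\big)\Big(\prod_{k>j}f_{v_k}\Big).$$
Restrict this tower by $\rho$, apply (6) with $\sigma$, and average over $\rho$:
$$\mathbb E\,(g-g^Z)(\rho+\sigma)\ge\mathbb E\,(g-g^Z)(\rho)-1/K. \tag{10}$$
Adding (9) and (10) and using (8) gives (7). ∎

*Proof of Theorem 2:* Choose $s\ge5/\varepsilon$ and a power of two $k\ge1/\varepsilon$. Take $t$ from Lemma 9 for $h=2s$, and take $U_0,U_1$ from Lemma 2. The $\mathcal F$-rules are the members of $U_0$. The $\mathcal T$-rules are the restrictions of members of $U_1$ to single blocks. These rules are consistent, and Lemma 1 supplies the network.

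By Lemma 2, a sample from a rule violates at least three literals of every other rule, except possibly when the two are $\mathcal T$-rules on different blocks. In that case the sample is uniform on the other rule's features.

Each $\mathcal T$-rule has at least $2/p$ literals, because it conflicts with all $\mathcal F$-rules and one literal conflicts with at most a $p/2$ fraction of them. So a random sample is isolated with probability $1-2^{-n^{\Omega(1)}}$. Each rule is drawn with probability at least $1/(2m)$, and the first claim follows.

Let $g$ be computed by a d-DNNF of size at most $2^{n^{1/2-\varepsilon}}\le2^{K^{s-9}}$. We may assume that $g$ is satisfiable, since a constant has fidelity $1/2$. By Lemma 7, Lemma 9 applies with $w=\lfloor\exp(K^{s-8})\rfloor$.

Let $\rho_1,\dots,\rho_k$ be independent uniform $\mathcal T$-rules, one on each block. Their partial sums are $(t,p)$-random. Repeated use of (7) gives
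$$1\ge\mathbb E\,g(\rho_1+\dots+\rho_k)\ge\sum_{j=1}^k\big(\mathbb E\,g(\rho_j)-g(0)\big)-3k/K .$$

Hence $g$ accepts a sample of class $\mathcal T$ with probability at most $g(0)+1/k+3/K$. By (6), it accepts a sample of class $\mathcal F$ with probability at least $g(0)-1/K$. Its fidelity is at most $1/2+1/(2k)+2/K\le1/2+\varepsilon$. ∎

## VI. CONCLUSIONS

Restricting extraction to local rules does not guarantee a small diagram. In our examples the rules are few and easy to derive, and each is the only minimal explanation of its sample. The whole cost lies in merging them.

For ordered diagrams that obey the rules exactly, no choice of order, weights or uncovered values avoids exponential width. For d-DNNFs, the worst-case size for polynomially many rules has exponent $1/2$, which a greedy decision tree attains. Below that size, pruning can lose almost all predictive value. Any general polynomial bound for LORE must therefore rest on further assumptions about the network or the data.

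Two questions remain open here. One is the true exponent for weighted ordered diagrams, which lies between $1/12000$ and $1/2$. The other is whether a single lower bound can allow both subtraction and arbitrary decomposable structure.

## APPENDIX A
## PROOF OF LEMMA 8

Put $c_h=C+2$ and $c_{a-1}=5c_a+7$. Choose $d=3c_1+3$, $J=C'=2c_1+2$ and $t=2dJ$.

*1) Removing sparse nodes:* Define functions $f_v^\circ$ from the bottom up, with $f_v^\circ=f_v$ at level 0. Put $\mu_v=f_v^\circ(0)$, and call $v$ *dense* if $\mu_v\ge w^{-2}$. Call a product dense if all its nodes are dense. At higher levels, let $f_v^\circ$ be the sum of $\prod_kf_{v_k}^\circ$ over the dense products of $v$.

Suppose the derivation of $x$ uses a product that is not dense. Then a lowest non-dense node $v$ in it has $f_v^\circ(x)=1$. Hence
$$0\le g(0)-g^\circ(0)\le1/w. \tag{11}$$

Let $L_v$ be the part of degree at most $d$ of the multilinear extension of $f_v^\circ$, and put $\tilde f_v=(f_v^\circ)^Z$. We construct $Z$ level by level so that every node at level $a$, dense or not, satisfies
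$$\mathbb E\,|\tilde f_v(\rho)-L_v(\rho)|\le K^{-c_a}\mu_v. \tag{12}$$
At level 0 the left side is zero. A product that is not dense is placed in $Z$ exactly when it lies in $Y$.

*2) One dense product:* Consider a dense product $(v_1,\dots,v_K)$ of a node at level $a$, and write $c=c_a$. Put
$$r_k=\tilde f_{v_k}(\rho)/\mu_{v_k},\qquad q_k=L_{v_k}(\rho)/\mu_{v_k}=1+\sum_{j=1}^dy_{k,j},$$
where $y_{k,j}$ is homogeneous of degree $j$. Let $q$ be the part of degree at most $d$ of $\prod_kq_k$.

The hypercontractive inequality [15, Ch. 9] states that a $\{0,1\}$-valued $f$ with mean $\mu$ satisfies
$$\sum_S\lambda^{|S|}\hat f(S)^2\le\mu^{2/(1+\lambda)}\le\mu^{2-2\lambda}\qquad(0\le\lambda\le1).$$
Distinct multilinear monomials of degree at most $d$ in $\rho$ are orthogonal. The monomial on $S$ has second moment at most $p^{|S|}$. Taking $\lambda=K^2p$ gives
$$\sum_jK^{2j}\,\mathbb E\,y_{k,j}^2\le e^{4K^2p\ln w}-1\le8K^{-5}.$$
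The scopes are disjoint, so orthogonality also gives $\mathbb E\,q^2\le\prod_k\mathbb E\,q_k^2\le2$.

Define
$$z_k=\sum_jK^j|y_{k,j}|,\qquad b_k=2dK^2\sum_jK^{2j}y_{k,j}^2,\qquad P=\prod_k(1+z_k).$$
Then $b_k\ge2K^2z_k^2$ and $\sum_k\mathbb E\,b_k\le16d/K^2\le1/K$.

The $b_k$ are polynomials of degree at most $2d$ on disjoint scopes. So the expectation of a product of at most $J$ distinct $b_k$ factorizes. Their elementary symmetric polynomials therefore satisfy $\mathbb E\,e_j(b)\le K^{-j}$ for $j\le J$.

Call $k$ *large* if $z_k>1/K$. For large $k$ we have $1+z_k\le b_k$, and the other indices contribute a factor of at most $e$ to $P$. If at least $J$ indices are large, then $e_J(b)\ge1$. Otherwise $P\le e\sum_{j<J}e_j(b)$. Markov's inequality now gives
$$\Pr[P>K^{2c+2}]\le K^{-J}+2eK^{-2c-2}.$$

Place the product in $Z$ if any of the following holds:

- it lies in $Y$;
- $P>K^{2c+2}$;
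- $|r_k-q_k|>K^{-3c-4}$ for some $k$.

By (12) at level $a-1$, the last event has probability at most $K\cdot K^{-5c-7}\cdot K^{3c+4}=K^{-2c-2}$. So the product lies in $Z$ with probability at most $9K^{-2c-2}\le K^{-C}$.

If the product is not in $Z$, then
$$\Big|\prod_kq_k-q\Big|\le K^{-d}P\le K^{-c-1},$$
$$\Big|\prod_kr_k-\prod_kq_k\Big|\le P\big((1+K^{-3c-4})^K-1\big)\le2K^{-c-1}.$$
If it is in $Z$, it contributes 0 in place of $q$. By the Cauchy–Schwarz inequality, this costs at most $\sqrt{18}\,K^{-c-1}$ in expectation.

The expected error for the product is thus at most $K^{-c}$. Multiply by $\prod_k\mu_{v_k}$ and sum over the dense products of $v$. These weights sum to $\mu_v$, and the weighted sum of the polynomials $q$ is $L_v$. This proves (12).

*3) The root:* The argument for (11) also shows that
$$0\le g^Z-\tilde g\le\sum_{v\text{ not dense}}\tilde f_v.$$
Since $\mathbb E\,L_v(\rho)=\mu_v$, (12) gives $\mathbb E\,\tilde f_v(\rho)\le2w^{-2}$ for each node in this sum. Hence $\mathbb E\,(g^Z-\tilde g)(\rho)\le2/w$.

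By Parseval's identity, $\mathbb E\,(L_{\rm root}(\rho)-g^\circ(0))^2\le p\le K^{-7}$. Together with (11) and (12), this yields
$$\mathbb E\,|g^Z(\rho)-g(0)|\le3/w+K^{-c_h}+K^{-7/2}\le1/K.\qquad∎$$

## APPENDIX B
## PROOF OF LEMMA 7

We use the stack simulation of [16], [17]. At polynomial cost, assume that the circuit has no constants, that its AND gates are binary, and that it is smooth [4]. Here smooth means that the inputs of each OR gate use the same features and that the output uses all features.

A *run* starts with a stack that holds the output gate, and it processes the top gate as follows.

- An OR gate is replaced by one of its inputs, chosen nondeterministically.
- An AND gate is replaced by both inputs, with the one on fewer features on top.
- A literal is checked against $x$ and removed.

A run is complete when the stack is empty. Determinism implies that each accepted input has exactly one complete run.

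Each stack entry uses at least as many features as all entries above it together. So the height is at most $1+\log_2n$, and there are $(Sn)^{O(\log n)}$ stacks. Keep only the stacks that occur on a complete run, either initially or just after a literal is removed. Let $V(u)$ be the set of features used by the stack $u$.

A node at level $a$ is a pair $(u,v)$ with $V(v)\subseteq V(u)$ and $|V(u)\setminus V(v)|=K^a$. Its scope is $V(u)\setminus V(v)$. Its function counts the runs from $u$ to $v$ that are consistent with $x$.

This count is at most one. Otherwise, a run leading to $u$ and a run leaving $v$ would extend two such runs to two complete runs on the same input.

Splitting each run after every $K^{a-1}$ literals expresses the function as a sum of products of $K$ nodes at level $a-1$. The root is the pair formed by the initial stack and the empty stack. ∎
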